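\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Existence and Uniqueness of the Stable Steady State in an Integro-Differential Equation Model for Cell Polarity Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The polarized distribution of the protein ROP1 on the membrane of a pollen tube can be modeled by an Integro-Differential Equation (IDE) with feedback rates $k_{pf}$, $k_{nf}$ and an exponent $\alpha>1$. Xiao, Brunel, Yang and Cui showed that the IDE has two positive solutions once $k_{pf}$ exceeds a threshold $k_*$, and they left the choice between the two to the data. We determine when the dynamics makes this choice, for every exponent and every bounded membrane. The smaller solution is always a saddle with one unstable direction. The larger solution is stable for all $k_{pf}>k_*$ if and only if $\partial k_*/\partial k_{nf}\ge0$. This condition holds on membranes of every length exactly when $\alpha\le3$, and it never holds when $\alpha\ge10$. When it fails, both solutions are unstable near the threshold, and the larger one regains stability through a pair of imaginary eigenvalues. As a consequence, we obtain a constraint on the parameters under which the associated regression function is single valued.

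\section*{1. Introduction}

A pollen tube grows only at its tip. The site of growth is marked by a cap of active ROP1 on the plasma membrane, which is maintained by positive feedback, inhibition and slow lateral diffusion. A mathematical cap can represent an observed one only if it survives small perturbations. A model of polarity should therefore have a stable polarized state, and for parameter estimation this state should be unique.

\citet{Alt} modeled polarization by linear positive feedback from a finite pool of molecules. \citet{Xiao} made the feedback superlinear, with exponent $\alpha>1$, and fitted the resulting IDE to ROP1 intensities. Their existence and uniqueness result reduces the IDE to a semilinear elliptic equation and counts the positive solutions by a discriminant. The solution is unique only when the discriminant vanishes. In the rest of the existence region there are two solutions, and their stability is not examined. \citet{Tian} later coupled ROP1 to calcium and found stationary and oscillatory patterns.

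Stability is delicate because the linearized operator is not self-adjoint. \citet{FP} showed that a single nonlocal term in a scalar equation can create any number of imaginary eigenvalues, and \citet{Fr} studied Hopf bifurcation in such equations. The closest results concern spikes $w$ on the whole space, with a nonlocal term $\int w^{r-1}\phi$ in the eigenvalue problem. \citet{Wei} treated the cases $r=2$ and $r=\alpha+1$. \citet{CKW} classified the problem on the real line for all $\alpha,r>1$. They proved that even perturbations are stable for every real coupling beyond the fold value exactly when $\alpha\le2r+1$, and that otherwise there is a single Hopf threshold. Their proof uses the explicit spectral measure of the P\"oschl--Teller potential. The ROP1 model has $r=1$ and is posed on a bounded interval with Dirichlet conditions, where those formulas are not available.

In this paper, we give a necessary and sufficient condition for the ROP1 model to have exactly one stable positive steady state for all $k_{pf}$ above the existence threshold. It is valid for every $\alpha>1$ and every bounded interval, and it is a slope condition of the kind introduced by \citet{VK} for solitary waves. Its necessity follows from a standard argument on real eigenvalues. Our contribution is its sufficiency: the same slope also excludes all complex unstable eigenvalues. We prove this by writing the characteristic equation in terms of a nonnegative memory kernel whose mass and first moment can be computed.

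Section 2 recalls the model. Section 3 states the results and the lemmas on which they rest. Section 4 draws the consequence for parameter estimation, and section 5 is a discussion. All proofs are in the Appendix.

\section*{2. The Integro-Differential Equation Model}

Let $\alpha>1$, and let $D$, $R_{tot}$, $L_0$, $k_{nf}$, $k_{pf}$ be positive and finite. In the model of \citet{Xiao}, the ROP1 intensity $R(x,t)$ on $[-L_0,L_0]$ satisfies
\begin{equation}\label{pde}
\partial_tR=D\partial_x^2R-k_{nf}R+k_{pf}R^\alpha\Big(1-\frac1{R_{tot}}\int_{-L_0}^{L_0}R\,dx\Big),\qquad R(\pm L_0,t)=0 .
\end{equation}
The IDE is the stationary form of (\ref{pde}). For a steady state $R$, we call $h=\int R\,dx/R_{tot}$ its membrane fraction.

The linearization of (\ref{pde}) at a steady state is sectorial with compact resolvent in $L^2$. We call the state \emph{stable} if all eigenvalues have negative real part, and \emph{unstable} if some eigenvalue has positive real part. These notions carry over to the nonlinear equation. Indeed, $X=H^{7/4}\cap H^1_0$ embeds in $C^1$, so the functions near a positive steady state in $X$ are positive, and the reaction term is $C^1$ from such a neighborhood to $L^2$. By \citet[Theorems 5.1.1 and 5.1.3]{Henry}, a stable state attracts a neighborhood in $X$ at an exponential rate, and an unstable state is unstable in the sense of Lyapunov.

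\section*{3. Stability Analysis}

We first put the count of steady states in a convenient form. We then state the main theorem and describe the steps of its proof.

\subsection*{3.1 Existence and Multiplicity of Solutions}

Put $\mu=\sqrt{k_{nf}/D}$ and $c=\mu L_0$, and consider
\begin{equation}\label{prof}
w''-w+w^\alpha=0\ \text{ on }(-c,c),\qquad w(\pm c)=0 .
\end{equation}
For $0<\delta\le1$ and $j\ge0$, let $P(y)=\delta+(1-\delta)y^2-y^{\alpha+1}$ and
\[
\ell_j=\int_0^1\frac{y^j\,dy}{P^{1/2}},\qquad N_j=\int_0^1\frac{y^j(1-y^2)\,dy}{P^{3/2}},\qquad e_j=\frac{\ell_j}{N_j}.
\]

\begin{lemma}\label{l1}
There is a unique $\delta\in(0,1)$ with $c=\sqrt{1-\delta}\,\ell_0$. Problem (\ref{prof}) has a unique positive solution $w$. It is even and decreasing on $[0,c]$, and $A=w(0)$ and $M=\int_{-c}^cw$ satisfy
\[
A^{\alpha-1}=\frac{\alpha+1}{2(1-\delta)},\qquad M=2A\sqrt{1-\delta}\,\ell_1 .
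\]
Define
\begin{equation}\label{kstar}
k_*=k_{nf}\,\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}}\Big(\frac{M}{\mu R_{tot}}\Big)^{\alpha-1}.
\end{equation}
The IDE has no positive solution if $k_{pf}<k_*$, one if $k_{pf}=k_*$, and two if $k_{pf}>k_*$. In the last case they are $R_\pm(x)=\lambda_\pm w(\mu x)$, with membrane fractions $0<h_-<\frac{\alpha-1}\alpha<h_+<1$.
\end{lemma}

The count is the result of \citet{Xiao}, who write $\sigma_0$ for $w$. Their discriminant $\Lambda$ has the sign of $k_*-k_{pf}$. We give a short proof by the classical time map because the parameter $\delta$ is needed later.

Keeping $\alpha$, $D$, $R_{tot}$ and $L_0$ fixed, we define the \emph{slope}
\[
\Delta=\frac{\partial\log k_*}{\partial\log k_{nf}} .
\]

\begin{lemma}\label{l2}
The slope depends only on $\alpha$ and $c$, and it has the sign of $(\alpha-1)e_0-(\alpha-3)e_1$. Moreover:
\begin{enumerate}
\item if $\alpha\le3$, then $\Delta>0$ for all $c$;
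\item if $\alpha>3$, then $\Delta<0$ for all large $c$;
\item if $\alpha\le7$, then $\Delta>0$ for all small $c$;
\item if $\alpha\ge10$, then $\Delta<0$ for all $c$.
\end{enumerate}
\end{lemma}

\subsection*{3.2 Existence and Uniqueness of the Stable Solution}

\begin{theorem}\label{main}
Let $\alpha>1$, $D$, $R_{tot}$, $L_0$ and $k_{nf}$ be arbitrary.
\begin{enumerate}
\item For every $k_{pf}>k_*$, the linearization at $R_-$ has exactly one eigenvalue with nonnegative real part. This eigenvalue is positive and algebraically simple.
\item \textbf{Sufficient condition.} If $\Delta\ge0$, then $R_+$ is stable for every $k_{pf}>k_*$.
\item \textbf{Necessary condition.} If $\Delta<0$, there are numbers $k_*<k_1\le k_2<(\alpha+1)k_*$ with the following properties. For $k_*<k_{pf}<k_1$, the linearization at $R_+$ has at least two positive eigenvalues. For $k_{pf}=k_2$, it has a pair of nonzero imaginary eigenvalues. For $k_{pf}>k_2$, the solution $R_+$ is stable.
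\end{enumerate}
Thus (\ref{pde}) has exactly one stable positive steady state for every $k_{pf}>k_*$ if and only if $\Delta\ge0$. At $k_{pf}=k_*$, the linearization at the only positive steady state has the eigenvalue $0$.
\end{theorem}

Together with Lemma \ref{l2}, this gives the following.

\begin{corollary}\label{cor}
Let $1<\alpha\le3$. For all values of the other parameters, (\ref{pde}) has a stable positive steady state if and only if $k_{pf}>k_*$. This state is unique and equals $R_+$. The statement is false for every $\alpha>3$.
\end{corollary}

\begin{remark}
The exponent $3$ is what the condition $\alpha\le2r+1$ of \citet{CKW} gives formally at $r=1$. On a bounded membrane the answer also depends on the length: for $3<\alpha\le7$, both alternatives of Theorem \ref{main} occur.
\end{remark}

\subsection*{3.3 The Characteristic Equation}

Let $\lambda w(\mu x)$ be a steady state with membrane fraction $h$, and put $\gamma=h/(1-h)$. In the variables $\mu x$ and $k_{nf}t$, the linearization of (\ref{pde}) is
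\[
\LL_\gamma\phi=\LL\phi-\frac\gamma M\,w^\alpha\int_{-c}^c\phi,\qquad \LL=\partial_x^2+V,\qquad V=\alpha w^{\alpha-1}-1,
\]
with Dirichlet conditions. The solutions $R_-$ and $R_+$ correspond to $\gamma<\alpha-1$ and $\gamma>\alpha-1$. Put $m=M^{-1}\int_{-c}^cw^\alpha$.

\begin{lemma}\label{l3}
The principal eigenvalue $\nu$ of $\LL$ is positive, and all other eigenvalues are negative. If $\varphi>0$ is a principal eigenfunction, then $\varphi$, $\varphi/w$ and $w^{(\alpha+1)/2}/\varphi$ are decreasing on $(0,c)$. Moreover,
\begin{equation}\label{nubound}
\nu\le\tfrac14(\alpha-1)(\alpha+3)\,m .
\end{equation}
\end{lemma}

We remove the growing mode of $\LL$ by introducing the kernel
\[
J(t)=\frac1M\int_{-c}^c(\LL-\nu)e^{t\LL}w^\alpha\,dx,\qquad Q(z)=m+\int_0^\infty e^{-zt}J(t)\,dt .
\]

\begin{lemma}\label{l4}
The kernel $J$ is smooth on $(0,\infty)$, nonnegative, integrable and exponentially decaying. The eigenvalues of $\LL_\gamma$ in $\re z\ge0$ are the roots of
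\begin{equation}\label{char}
\gamma Q(z)=\nu-z,
\end{equation}
and a simple root is an algebraically simple eigenvalue. Moreover,
\begin{equation}\label{mom}
\int_0^\infty J\,dt=\frac\nu{\alpha-1}-m\le\frac{\alpha-1}4\,m,\qquad
\int_0^\infty(\nu t-1)J\,dt=m-\frac{\nu^2\Delta}{(\alpha-1)^2}.
\end{equation}
If $\alpha\ge3$, then $J$ is nonincreasing and $J(0)\le\frac35\nu m$.
\end{lemma}

\begin{lemma}\label{l5}
If $\int_0^\infty J>m$, then $J(t)\le\nu\int_t^\infty J$ for all $t>0$.
\end{lemma}

The last lemma excludes imaginary roots of (\ref{char}). By Lemmas \ref{l4} and \ref{l5}, one of its conditions (a)--(c) always holds.

\begin{lemma}\label{l6}
Suppose that $\int_0^\infty(\nu t-1)J\,dt\le m$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $\int_0^\infty J\le m/2$;
\item[(b)] $J$ is nonincreasing and $\int_0^\infty J\le m$;
\item[(c)] $J(t)\le\nu\int_t^\infty J$ for all $t>0$.
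\end{enumerate}
Then, for every $\omega>0$,
\[
\int_0^\infty J(t)\Big(\frac{\nu\sin\omega t}\omega-\cos\omega t\Big)dt<m .
\]
\end{lemma}

\begin{remark}
Several ingredients are known. The reduction to a scalar equation and the use of $\LL w$ and $\LL^{-1}w$ are standard for nonlocal eigenvalue problems \citep{Wei,CKW}. Comparison with the principal eigenfunction by counting sign changes appears in Lemma 4.1 of \citet{CKW}. The positivity of $J$ comes from the variation diminishing property of one-dimensional diffusions \citep{Karlin}, which we prove in the form needed.
\end{remark}

\section*{4. Parameter Estimation}

\citet{Xiao} fit the regression model $Y_j=\lambda w(\mu X_j)+\epsilon_j$ under the constraints $\mu,\lambda>0$ and $\lambda M<\mu R_{tot}$. They recover the rates by
\begin{equation}\label{conv}
k_{nf}=D\mu^2,\qquad k_{pf}=\frac{D\mu^2}{\lambda^{\alpha-1}\big(1-\lambda M/(\mu R_{tot})\big)} .
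\end{equation}
By Lemma \ref{l1}, this map covers the region $k_{pf}>k_*$ twice, so the rates do not determine the regression function. Stability removes the ambiguity.

\begin{proposition}\label{p1}
Let $1<\alpha\le3$ and $\mu,\lambda>0$. The function $\lambda w(\mu x)$ is a stable steady state of (\ref{pde}) for some rates if and only if
\begin{equation}\label{constr}
\frac{\alpha-1}\alpha\,\mu R_{tot}<\lambda M<\mu R_{tot},
\end{equation}
where $w$ and $M$ are taken at $c=\mu L_0$. The map (\ref{conv}) is a diffeomorphism from the region (\ref{constr}) onto the region $k_{pf}>k_*$.
\end{proposition}

For the value $\alpha=1.2$ used by \citet{Xiao}, a fitted cap is therefore stable exactly when it holds more than one sixth of the total ROP1.

\section*{5. Discussion}

We have shown that the sign of one explicit quantity decides whether the ROP1 model selects a unique stable cap for all $k_{pf}$ above the threshold. The condition has a direct meaning: stronger inhibition must not lower, to first order, the positive feedback needed to sustain a cap. The smaller solution is never stable, so it should not be accepted as an equilibrium profile even when it is closer to the data.

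The stability obtained here is local. The zero state is also stable, and we have not described the basins of attraction. When $\Delta<0$, the imaginary eigenvalues at $k_2$ suggest oscillations without calcium or delay. We have not proved that periodic solutions bifurcate there, nor that $k_2$ is the only value at which stability changes.

\appendix
\section{Appendix: Proofs}

Throughout, $n=\alpha+1$, $b=n/2$ and $I_j=\int_0^cw^j\,dx$. By Chebyshev's inequality we mean that two increasing functions of one random variable have nonnegative covariance. We also use
\begin{equation}\label{log2}
\int_0^1\big((1-u)^{-1/2}-1\big)\frac{du}u=2\log2,\qquad\int_0^1\frac{-\log u}{(1-u)^{3/2}}\,du=4\log2 .
\end{equation}

\subsection{Proof of Lemma 1}

A positive solution of (\ref{prof}) satisfies $w'^2=E+w^2-w^n/b$, where $E=w'(c)^2>0$ by uniqueness for the initial value problem. The right side has a single positive root $A$, and $A^{\alpha-1}=b(1+E/A^2)>1$. Hence every critical point is a strict maximum of height $A$. There is only one, and $w$ is symmetric about it, so it lies at $0$. With $\delta=E/(E+A^2)$ and $y=w/A$,
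\begin{equation}\label{quad}
A^{\alpha-1}=\frac b{1-\delta},\qquad E=\frac{A^2\delta}{1-\delta},\qquad y'^2=\frac{P(y)}{1-\delta},\qquad I_j=A^j\sqrt{1-\delta}\,\ell_j .
\end{equation}
In particular $c=\sqrt{1-\delta}\,\ell_0$. Conversely, each $\delta\in(0,1)$ yields a solution for this $c$ by quadrature. Up to constants depending only on $\alpha$,
\begin{equation}\label{Pcomp}
P=\delta(1-y^2)+y^2(1-y^{\alpha-1})\asymp(\delta+y^2)(1-y).
\end{equation}
So $\ell_j$ is smooth in $\delta$, with $d\ell_j/d\delta=-N_j/2$, and
\begin{equation}\label{dc}
\frac{d\log c}{d\delta}=-\frac12\Big(\frac1{e_0}+\frac1{1-\delta}\Big)<0 .
\end{equation}
Since $c\to\infty$ as $\delta\to0$ and $c\to0$ as $\delta\to1$, the assertions on $\delta$ and $w$ follow.

A positive solution $R$ of the IDE has $h<1$, since otherwise it would be convex. Rescaling gives $R=\lambda w(\mu x)$ with $k_{pf}\lambda^{\alpha-1}(1-h)=k_{nf}$ and $h=\lambda M/(\mu R_{tot})$. Thus positive solutions correspond bijectively to the roots $h\in(0,1)$ of
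\begin{equation}\label{heq}
h^{\alpha-1}(1-h)=\frac{k_*}{k_{pf}}\,\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.
\end{equation}
The left side vanishes at $0$ and $1$. Its only critical point in $(0,1)$ is $h=(\alpha-1)/\alpha$, where it equals $(\alpha-1)^{\alpha-1}/\alpha^\alpha$. \qed

\subsection{Proof of Lemma 2}

We begin with two tools that are used again for Lemma \ref{l5}. Write
\[
P=(1-y^2)(\delta+\chi),\qquad\chi(y)=\frac{1-y^n}{1-y^2}-1 .
\]
The function $\chi$ vanishes at $0$ and is increasing, because $v\mapsto v^b$ is convex. Let $\langle\cdot\rangle$ be the mean for the density $(1-y^2)P^{-3/2}/N_0$ on $(0,1)$, so that $e_0=\delta+\langle\chi\rangle$. For $\delta_1<\delta_2$, the ratio $(\delta_1+\chi)/(\delta_2+\chi)$ increases with $y$. Chebyshev's inequality therefore shows that
\begin{equation}\label{mlr}
\langle\chi\rangle\ \text{ and }\ \ell_i/\ell_j\ \ (i>j)\ \text{ are nondecreasing in }\delta\in(0,1].
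\end{equation}
Next, the derivative of $y^{j+1}(1-y^2)P^{-1/2}$ has integral zero over $(0,1)$. This gives $e_j=\langle y^jq_j\rangle/\langle y^j\rangle$ with $q_j=\frac{j+3}2P-\frac14yP'$. Explicitly,
\begin{equation}\label{qj}
q_0=\tfrac32\delta+(1-\delta)y^2+\tfrac{n-6}4y^n,\qquad q_1=q_0+\tfrac12P=2\delta+\tfrac32(1-\delta)y^2+\tfrac{n-8}4y^n .
\end{equation}

Since $k_{nf}=Dc^2/L_0^2$, the threshold $k_*$ is a constant multiple of $c^{3-\alpha}M^{\alpha-1}=2^{\alpha-1}b\,\ell_0^{3-\alpha}\ell_1^{\alpha-1}$. By (\ref{dc}),
\begin{equation}\label{Delta}
2\Delta=3-\alpha+(\alpha-1)\frac{d\log M}{d\log c}=\frac{(3-\alpha)/e_0+(\alpha-1)/e_1}{1/e_0+1/(1-\delta)} .
\end{equation}
This proves the sign formula and item 1.

As $\delta\to0$, (\ref{Pcomp}) gives $\ell_0\asymp\log(1/\delta)$, $N_0\asymp\delta^{-1}$, $\ell_1\asymp1$ and $N_1\asymp\delta^{-1/2}$. Hence $e_0/e_1\to0$, which proves item 2.

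For item 3 we may assume $3<\alpha\le7$. At $\delta=1$ we have $e_0\ge1$, and (\ref{qj}) gives $e_1\le2$. If $\alpha\ge5$, it also gives $e_0\ge3/2$. In both cases $(\alpha-1)e_0>(\alpha-3)e_1$, and this persists for $\delta$ near $1$.

For item 4, $n\ge11$ and $q_1$ is increasing. Therefore
\[
e_1\ge\langle q_1\rangle=e_0+\tfrac12\langle P\rangle=e_0\Big(\frac32-\frac{\ell_2}{2\ell_0}\Big).
\]
At $\delta=1$, put $d=\ell_0-1$. Then $\ell_2\le\frac13+d$, and the substitution $u=y^n$ with (\ref{log2}) gives $d\le(2\log2)/n<\frac16$. So $\ell_2/\ell_0<\frac37$ at $\delta=1$, and by (\ref{mlr}) for all $\delta$. Hence $e_1/e_0>\frac97\ge\frac{\alpha-1}{\alpha-3}$. \qed

\subsection{Proof of Lemma 3}

From (\ref{prof}) and its first integral,
\begin{equation}\label{Lws}
\LL w^s=w^s\Big[s(s-1)Ew^{-2}+s^2-1+\Big(\alpha-s-\frac{s(s-1)}b\Big)w^{\alpha-1}\Big].
\end{equation}
In particular,
\begin{equation}\label{Lwb}
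\LL w=(\alpha-1)w^\alpha,\qquad\LL w^b=\big[b^2-1+b(b-1)Ew^{-2}\big]w^b .
\end{equation}
Pairing the first identity with $\varphi$ gives $\nu>0$. The second eigenfunction $\varphi_1$, with eigenvalue $\nu_1$, is odd and may be taken positive on $(0,c)$. Since $\LL w'=0$, we have $\nu_1\int_0^c\varphi_1w'=\varphi_1'(c)w'(c)>0$. Hence $\nu_1<0$.

For a function $f$ on $[0,c]$, put
\begin{equation}\label{wr}
W[f]=f'\varphi-f\varphi'=\varphi^2(f/\varphi)',\qquad\text{so that}\qquad W[f]'=\varphi\,(\LL-\nu)f .
\end{equation}
If $f\in C^1[0,c]$ and $f'(0)=f(c)=0$, then $W[f]$ vanishes at $0$ and $c$. By (\ref{Lwb}), $\LL w/w$ is strictly decreasing, so $W[w]'$ changes sign once, from positive to negative, and $W[w]>0$ on $(0,c)$. Likewise $\LL w^b/w^b$ is strictly increasing, so $W[w^b]<0$. Thus $\varphi/w$ and $w^b/\varphi$ decrease, and so does $\varphi=w\cdot(\varphi/w)$.

Now pair the second identity in (\ref{Lwb}) with $\varphi$. Chebyshev's inequality for the weight $w^{b+1}$, the increasing function $w^{-2}$ and the decreasing function $\varphi/w$ gives
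\[
\nu-(b^2-1)=b(b-1)E\,\frac{\int_0^cw^{b-2}\varphi}{\int_0^cw^b\varphi}\le b(b-1)E\,\frac{I_{b-1}}{I_{b+1}} .
\]
Integrating (\ref{prof}) gives
\begin{equation}\label{meq}
m=1+\sqrt E/I_1 .
\end{equation}
Since $b^2-1=\frac14(\alpha-1)(\alpha+3)$, the bound (\ref{nubound}) follows once we prove
\begin{equation}\label{Iineq}
b\sqrt E\,I_1I_{b-1}\le(b+1)I_{b+1}.
\end{equation}

Substituting $y=\sin\theta$ in (\ref{quad}), we find
\[
I_j=\frac{A^{j+1}}{\sqrt E}\int_0^{\pi/2}\eta(\theta)\sin^j\theta\,d\theta,\qquad\eta=(1+\chi/\delta)^{-1/2}.
\]
The function $\eta$ is positive and decreases from $1$. So $\eta(\theta)=\Pr(\Theta>\theta)$ on $[0,\pi/2)$ for a random variable $\Theta\in[0,\pi/2]$, and the last integral equals $\mathbb E\,G_j(\Theta)$, where $G_j(\theta)=\int_0^\theta\sin^j$. Differentiation shows that
\[
bG_{b-1}-(b+1)G_{b+1}=\sin^b\theta\cos\theta,\qquad bG_{b-1}\ge\sin^b\theta .
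\]
Hence $(b+1)G_{b+1}\ge(1-\cos\theta)\,bG_{b-1}=b\,G_1G_{b-1}$. By Chebyshev's inequality, $(b+1)\,\mathbb EG_{b+1}\ge b\,\mathbb EG_1\,\mathbb EG_{b-1}$, which is (\ref{Iineq}). \qed

\subsection{Proof of Lemma 4}

\paragraph{Step 1: An invariant cone.}
Let $\mathcal C$ be the set of even continuous functions $f$ on $[-c,c]$, of any sign, such that $f/\varphi$ is nonincreasing on $(0,c)$. By Lemma \ref{l3}, $w^\alpha=w^{\alpha-b}w^b\in\mathcal C$.

Let $f\in\mathcal C$, $\zeta>\nu$ and $v=(\zeta-\LL)^{-1}f$. Then $W=W[v]$ vanishes at $0$ and $c$, and
\[
W'=\varphi^2\big[(\zeta-\nu)v/\varphi-f/\varphi\big].
\]
On a component of $\{W>0\}$ the bracket is increasing, so $W'$ cannot be first positive and later negative. This is impossible, since $W$ vanishes at both ends of the component. Hence $W\le0$ and $v\in\mathcal C$. Now $e^{t\LL}f$ is continuous and is the $L^2$ limit of $(1-t\LL/k)^{-k}f$ as $k\to\infty$. Therefore $e^{t\LL}\mathcal C\subset\mathcal C$.

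\paragraph{Step 2: Signs.}
For $f\in L^2$ put $J_f(t)=M^{-1}\int_{-c}^c(\LL-\nu)e^{t\LL}f$. This function is smooth for $t>0$ and is $O(e^{\nu_1t})$ as $t\to\infty$. We claim that
\begin{equation}\label{signs}
f\in\mathcal C\ \Longrightarrow\ J_f\ge0,\ \text{ and also }\ J_f'\le0\ \text{ if }\alpha\ge3 .
\end{equation}
Fix $t>0$, and put $g=(\LL-\nu)e^{t\LL}f$ and $W=W[e^{t\LL}f]\le0$. The function $g$ is even and lies in the domain of $\LL$, and $W(x)=-\int_x^c\varphi g=O((c-x)^2)$. Since $\varphi'(c)\neq0$, integration by parts gives, for $\beta=1$ and for $\beta=V$,
\[
\int_0^c\beta g=-\int_0^cW\,(\beta/\varphi)' .
\]
As $1/\varphi$ increases, $J_f\ge0$. If $\alpha\ge3$, then $\alpha-1\ge b$, so $V/\varphi=\alpha w^{\alpha-1}/\varphi-1/\varphi$ decreases and $\int_0^cVg\le0$. Also $g'(c)\le0$, since otherwise $g<0$ and $W>0$ just to the left of $c$. Hence
\[
\tfrac M2J_f'=\int_0^c\LL g=g'(c)+\int_0^cVg\le0 .
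\]
This proves (\ref{signs}), which applies to $J=J_{w^\alpha}$.

\paragraph{Step 3: The characteristic equation.}
Put $K(t)=M^{-1}\int e^{t\LL}w^\alpha$ and $F(z)=M^{-1}\int(\LL-z)^{-1}w^\alpha$. The function $K$ is continuous on $[0,\infty)$, $K(0)=m$, and $(e^{-\nu t}K)'=e^{-\nu t}J\ge0$. So $J$ is integrable at $0$. Taking Laplace transforms in $J=K'-\nu K$ gives
\begin{equation}\label{QF}
Q(z)=(\nu-z)F(z)
\end{equation}
for $\re z>\nu$, and by analytic continuation for $\re z>\nu_1$, $z\ne\nu$.

Let $\re z\ge0$ and $z\ne\nu$. An eigenfunction of $\LL_\gamma$ for $z$ must be a multiple of $\phi=(\LL-z)^{-1}w^\alpha$, and $\phi$ is one exactly when $\gamma F(z)=1$. This is (\ref{char}). If moreover $(\LL_\gamma-z)\phi_1=\phi$, then applying $(\LL-z)^{-1}$ and integrating gives $F'(z)=0$. So simple roots are simple eigenvalues.

The point $\nu$ is not a root, because $Q(\nu)>0$. It is not an eigenvalue either: pairing $\LL_\gamma\phi=\nu\phi$ with $\varphi$ gives $\int\phi=0$, so $\phi$ is a multiple of $\varphi$ with zero integral.

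\paragraph{Step 4: Moments.}
Write $w(x;c)$ for the solution of (\ref{prof}). The function $w_\tau(x)=\tau^{1/(\alpha-1)}w(\sqrt\tau x;\sqrt\tau c)$ solves $u''-\tau u+u^\alpha=0$ with $u(\pm c)=0$. Its initial data at $0$ are smooth in $\tau$ by (\ref{quad}) and (\ref{dc}), so it is $C^1$ in $\tau$. The derivative $\psi=\partial_\tau w_\tau|_{\tau=1}$ satisfies $\LL\psi=w$ and $\psi(\pm c)=0$. By (\ref{Delta}), (\ref{quad}) and (\ref{dc}),
\begin{equation}\label{psi}
\int_{-c}^c\psi=\frac{M\Delta}{\alpha-1},\qquad\psi(0)=\frac A{\alpha-1}\cdot\frac{1-\delta}{1-\delta+e_0}.
\end{equation}
With $\LL w=(\alpha-1)w^\alpha$, this gives
\begin{equation}\label{F0}
F(0)=\frac1{\alpha-1},\qquad F'(0)=\frac\Delta{(\alpha-1)^2}.
\end{equation}
By (\ref{QF}), $Q(0)=\nu F(0)$ and $Q(0)+\nu Q'(0)=\nu^2F'(0)$. These are the identities in (\ref{mom}), and the inequality there is (\ref{nubound}).

\paragraph{Step 5: The value at zero.}
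Let $\alpha\ge3$ and $B=\int_0^cVw^\alpha=\alpha I_{2\alpha-1}-I_\alpha$. The function $w^\alpha$ lies in the domain of $\LL$ and has zero derivative at $c$, so $J(0)=(B-\nu I_\alpha)/I_1$. Multiplying (\ref{prof}) by $w^{\alpha-1}$ gives $(\alpha-1)\int_0^cw^{\alpha-2}w'^2=I_{2\alpha-1}-I_\alpha\le B/\alpha$. The Rayleigh quotient of $w^{\alpha/2}$ then yields
\[
\nu I_\alpha\ge B-\frac{\alpha^2}4\int_0^cw^{\alpha-2}w'^2\ge\Big(1-\frac\alpha{4(\alpha-1)}\Big)B\ge\frac58B .
\]
Hence $J(0)\le\frac35\nu m$. \qed

\subsection{Proof of Lemma 5}

By (\ref{mom}), the hypothesis implies $\nu>2(\alpha-1)m$ and $\alpha>5$, so $n>6$. We show in Step 1 that it suffices to prove
\begin{equation}\label{center}
\nu^2\psi(0)\ge(\alpha-1)A^\alpha,
\end{equation}
and we prove (\ref{center}) in Steps 2 and 3.

\paragraph{Step 1: Reduction to the center of the cap.}
Put $f=\nu\psi+w$ and $f_1=\LL f=\nu w+(\alpha-1)w^\alpha$. Since $J_w'=(\alpha-1)J$ and $J_w$ vanishes at infinity,
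\[
J_f'=J_{f_1}=(\alpha-1)\Big(J-\nu\int_t^\infty J\Big).
\]
By (\ref{signs}), it is enough to show that (\ref{center}) implies $f\in\mathcal C$, that is, $W:=W[f]\le0$.

With $U=w^{\alpha-1}$, formula (\ref{Lws}) gives
\[
\frac{(\LL-\nu)f_1}w=(\alpha-1)^2\Big[\alpha EU^{\frac{\alpha-3}{\alpha-1}}+(\alpha+1)U-\frac\alpha bU^2\Big]-\nu^2 .
\]
This is concave in $U$, so the set of $x\in(0,c)$ where it is positive is an interval. The function $W_1=W[f_1]$ vanishes at $0$ and $c$. By (\ref{wr}), there is therefore $x_0\in[0,c]$ such that $W_1\le0$ on $[0,x_0]$ and $W_1\ge0$ on $[x_0,c]$.

Let $Y=W[-w']$. Then $Y'=\nu\varphi w'\le0$ and $Y(c)=w'(c)\varphi'(c)>0$, so $Y>0$ on $[0,c]$. By (\ref{wr}),
\[
(W'/\varphi^2)'=(W_1-\nu W)/\varphi^2,\qquad(Y'/\varphi^2)'=-\nu Y/\varphi^2 .
\]
Hence $Z=(W'Y-WY')/\varphi^2$ satisfies $Z'=YW_1/\varphi^2$. Moreover $Z(0)\le0$, because $W(0)=0$ and $W'(0)=\varphi(0)[(\alpha-1)A^\alpha-\nu^2\psi(0)]\le0$. So $Z$ is nonpositive up to $x_0$ and nondecreasing afterwards. Thus $W/Y$ is first nonincreasing and then nondecreasing. It vanishes at $0$ and $c$, so $W\le0$.

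\paragraph{Step 2: Three estimates.}
Put
\[
\rho=\sqrt\delta,\qquad\hat\nu=\frac{(1-\delta)\nu}{\alpha-1},\qquad\hat m=(1-\delta)m,\qquad\hat e=1-\delta+e_0=1+\langle\chi\rangle .
\]
We know that $\hat\nu>2\hat m$. By (\ref{psi}) and (\ref{quad}), the claim (\ref{center}) is equivalent to $2\hat\nu^2/n\ge\hat e$. We prove
\begin{align}
4\hat\nu&\ge n+2-0.8\,\delta,\label{E1}\\
\hat e&\le\min\{1+0.91\rho,\ 1.59\},\label{E2}\\
\hat m&\ge1-\delta+\rho\Big(\frac1{1+\rho}+\frac{1.4}{n-2+2\delta}\Big)^{-1}.\label{E3}
\end{align}

By (\ref{Lwb}), the Rayleigh quotient of $w^b$ gives $4\hat\nu\ge(n+2)(1-\delta)+n\delta\,\ell_{n-2}/\ell_n$. By (\ref{mlr}), the ratio $\ell_{n-2}/\ell_n$ is smallest at $\delta=1$. There $n\ell_j=\mathrm B(\frac{j+1}n,\frac12)$, where $\mathrm B$ is the Beta function. The function
\[
-\frac d{dx}\log\mathrm B(x,\tfrac12)=\sum_{k\ge0}\Big(\frac1{x+k}-\frac1{x+k+1/2}\Big)
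\]
is convex and equals $2-2\log2>0.6$ at $x=1$. Integrating it over $[1-\frac1n,1+\frac1n]$ gives $\ell_{n-2}/\ell_n\ge1+1.2/n$. This proves (\ref{E1}).

Let $p=\delta+(1-\delta)y^2$, so that $P\le p$ and $y^2\le p\le1$. With $v=y/\sqrt p\ge y$ we have $dv=\delta p^{-3/2}dy$. Hence
\[
N_0\ge\frac1\delta\int_0^1(1-v^2)\,dv=\frac2{3\delta}.
\]
Since $\chi(\delta+\chi)^{-3/2}\le2/(3\sqrt3\rho)$,
\[
\langle\chi\rangle=\frac1{N_0}\int_0^1\frac{\chi\,(\delta+\chi)^{-3/2}}{\sqrt{1-y^2}}\,dy\le\frac{\pi\rho}{2\sqrt3}\le0.91\rho .
\]
By (\ref{mlr}), $\hat e$ is largest at $\delta=1$, where $\hat e=\frac32+\frac{n-6}4\langle y^n\rangle$ by (\ref{qj}). There we substitute $u=y^n$ and use $y^ndy\le du/n$ and $1-y^2\le-\frac2n\log u$. By (\ref{log2}), $N_0\langle y^n\rangle\le(8\log2)/n^2$. Therefore
\[
\hat e\le\frac32+\frac{3(n-6)\log2}{n^2}\le\frac32+\frac{\log2}8<1.59 .
\]
This proves (\ref{E2}).

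By (\ref{meq}) and (\ref{quad}), $\hat m=1-\delta+\rho/\ell_1$. Write $P=p(1-u)$ with $u=y^n/p$. Then $du/u\ge(n-2+2\delta)\,dy$ and $yp^{-1/2}\le1$. Since $\int_0^1yp^{-1/2}dy=1/(1+\rho)$, we obtain from (\ref{log2})
\[
\ell_1-\frac1{1+\rho}=\int_0^1yp^{-1/2}\big((1-u)^{-1/2}-1\big)dy\le\frac{2\log2}{n-2+2\delta}.
\]
This proves (\ref{E3}).

\paragraph{Step 3: Conclusion.}
For fixed $n$, the quantity $\hat m=b\,\ell_\alpha/\ell_1$ is nondecreasing in $\delta$ by (\ref{mlr}). So the right side of (\ref{E3}) may be evaluated at any smaller $\delta$, and clearly at any smaller $n\ge6$. In particular $\hat m\ge1$.

If $n\le8$ and $\rho\ge0.5$, then (\ref{E3}) at $n=6$, $\rho=0.5$ gives $\hat m\ge1.261$. Hence $2\hat\nu^2/n\ge\hat m^2>1.59\ge\hat e$.

For the other cases, let $\Gamma(x,\delta)=x^2/(x-0.25+0.1\delta)$, which increases in $x\ge1$ and decreases in $\delta$. By (\ref{E1}),
\[
2\hat\nu^2/n\ge\Gamma(\hat\nu/2,\delta)\ge\Gamma(\hat m,\delta).
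\]
In each row below, the third entry is obtained from (\ref{E3}) at the left end of the interval. The last two are obtained from $\Gamma$ and (\ref{E2}) at the right end.
\begin{center}
\begin{tabular}{ccccc}
\hline
range of $\rho$ & $n\ge$ & $\hat m\ge$ & $\Gamma(\hat m,\delta)\ge$ & $\hat e\le$\\
\hline
$(0,0.3]$ & 6 & 1 & 1.317 & 1.273\\
$[0.3,0.5]$ & 6 & 1.181 & 1.458 & 1.455\\
$[0.5,0.6]$ & 8 & 1.316 & 1.571 & 1.546\\
$[0.6,0.7]$ & 8 & 1.360 & 1.595 & 1.590\\
$[0.7,0.8]$ & 8 & 1.397 & 1.611 & 1.590\\
$[0.8,1)$ & 8 & 1.429 & 1.596 & 1.590\\
\hline
\end{tabular}
\end{center}
Thus $2\hat\nu^2/n\ge\hat e$ in all cases. \qed

\subsection{Proof of Lemma 6}

We may assume $J\not\equiv0$. Replacing $J(t)$ by $\nu^{-1}J(t/\nu)$ and $\omega$ by $\omega/\nu$, we may also assume $\nu=1$. Put $\vartheta=\arctan\omega$ and
\[
\Phi(t)=\frac{\sin\omega t}\omega-\cos\omega t=\frac{\sin(\omega t-\vartheta)}{\sin\vartheta},\qquad\Psi(t)=\int_0^t\Phi=\frac{1-\cos\omega t}{\omega^2}-\frac{\sin\omega t}\omega .
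\]
We use the Cusa--Huygens inequality, which follows from Taylor's formula in the range needed:
\begin{equation}\label{cusa}
\frac{3\sin x}x-\cos x\le2-\frac{x^4}{60}+\frac{x^6}{720}\le2\qquad(0<x^2\le12).
\end{equation}

\paragraph{Case (a).}
We claim that there is $\kappa\in[0,1]$ with
\begin{equation}\label{trigA}
\Phi(t)\le2+\kappa(t-3)=\kappa(t-1)+2(1-\kappa)\qquad(t\ge0).
\end{equation}
If $\omega\ge1/\sqrt3$, then $\sin\vartheta\ge\frac12$ and $\kappa=0$ works. Otherwise $\xi_0=3\omega-\vartheta$ lies in $(\vartheta,\pi/2)$. The tangent to the sine at $\xi_0$ lies above the sine on $[-\xi_0,\infty)$. On $[0,\pi]$ this is concavity. Beyond $\pi/2$ the tangent is at least $1$. On $[-\xi_0,0]$ we have $\sin\xi\le\xi\cos\xi_0$, and the tangent has positive intercept. Hence $\Phi(t)\le\Phi(3)+\Phi'(3)(t-3)$ for $t\ge0$. Here $\Phi(3)\le2$ by (\ref{cusa}), and $\kappa=\Phi'(3)=\cos\xi_0/\cos\vartheta\in(0,1)$. This proves (\ref{trigA}).

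By analyticity, equality holds in (\ref{trigA}) only at isolated points. Integrating against $J$ gives $\int J\Phi<\kappa m+(1-\kappa)m=m$.

\paragraph{Case (b).}
We claim that there is $\kappa\in[0,1]$ with
\begin{equation}\label{trigB}
g(t):=\kappa\Big(\frac{t^2}2-t\Big)+(1-\kappa)t-\Psi(t)\ge0\qquad(t\ge0).
\end{equation}
First let $\omega\le\pi/4$. Put $u=2\omega$, $S=(\sin u)/u$ and $C=\cos u$, so that $0\le C\le S<1$. Choose $\kappa=2SC-C^2\in[C^2,S^2]$. Then
\[
\Psi(4)=8S^2-4SC,\qquad\Phi(4)=1+2\kappa,\qquad\Phi'(4)=C^2-(\sin u-uC)\sin u\le\kappa .
\]
By (\ref{cusa}), $C\ge3S-2$, so $\Psi(4)\le8S-4S^2\le4$. Thus $g(4)\ge0$, $g'(4)=0$ and $g''(4)\ge0$.

The function $g''=\kappa-\Phi'$ is a constant plus a sinusoid of period $T=2\pi/\omega\ge8$, and $g''(0)=\kappa-1<0$. So the set where $g''\ge0$ in $[0,T]$ is an interval containing $4$, and $g\ge0$ on it by convexity. On the two remaining parts of $[0,T]$, $g$ is concave with nonnegative end values, since $g(0)=0$ and $g(T)>0$. Finally, $g(t+T)-g(t)=T+\frac\kappa2T(2t+T-4)>0$. This proves (\ref{trigB}) for $\omega\le\pi/4$.

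At $\omega=\pi/4$ we have $\kappa=0$, and (\ref{trigB}) says that $1-\cos x\le\omega(x+\sin x)$ for all $x\ge0$. This remains true for larger $\omega$, so $\kappa=0$ works for them.

Again $g$ has isolated zeros. Since $-J'\ge0$ is not identically zero, integration by parts gives
\[
\int J\Phi=\int(-J')\Psi<\kappa\int(t-1)J+(1-\kappa)\int J\le m .
\]

\paragraph{Case (c).}
Let $H(t)=\int_t^\infty J-J(t)\ge0$. By Fubini's theorem, $\int J\Phi=\int H\cos\omega t$ and $\int H=\int(t-1)J\le m$. If $H\not\equiv0$, the first integral is strictly less than the second. If $H\equiv0$, it equals $0<m$. \qed

\subsection{Proof of Theorem 1}

By (\ref{heq}), as $k_{pf}$ increases from $k_*$ to infinity, the value of $\gamma$ at $R_+$ increases continuously from $\alpha-1$ to infinity. By Lemma \ref{l4}, $|Q(z)|\le Q(0)=\nu/(\alpha-1)$ for $\re z\ge0$. So $z=0$ solves (\ref{char}) exactly when $\gamma=\alpha-1$, which proves the statement on $k_{pf}=k_*$. Moreover, every root with $\re z\ge0$ satisfies
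\begin{equation}\label{disc}
|z-\nu|\le\gamma\nu/(\alpha-1).
\end{equation}

\paragraph{Step 1: The smaller solution.}
Let $\gamma<\alpha-1$. By (\ref{disc}), all roots with $\re z\ge0$ lie inside the circle $|z-\nu|=\nu$. On this circle $|\gamma Q|<|\nu-z|$. By Rouch\'e's theorem there is exactly one root inside, counted with multiplicity. It is real, since nonreal roots come in conjugate pairs. This proves item 1.

\paragraph{Step 2: Strong feedback.}
Let $\gamma\ge\gamma_0:=\frac34(\alpha-1)(\alpha+3)$, so that $\nu/\gamma\le m/3$ by (\ref{nubound}). We show that there is no root $z=\sigma+i\omega$ with $\sigma\ge0$. Such a root would satisfy $\re Q(z)\le m/3$. This is impossible if $\omega=0$, since then $Q(z)\ge m$. It is also impossible if $\alpha\le3$, since then $\re Q\ge m/2$ by (\ref{mom}).

In the remaining case, $a=-(e^{-\sigma t}J)'$ is nonnegative, with integral $J(0)\le\frac35\nu m$. After integration by parts, the imaginary part of (\ref{char}) reads $\int a\,(1-\cos\omega t)\,\omega^{-2}dt=1/\gamma$. The Cauchy--Schwarz inequality and $\sin^2x\le2(1-\cos x)$ give
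\[
\big(\re Q(z)-m\big)^2=\Big(\int_0^\infty a\,\frac{\sin\omega t}\omega\,dt\Big)^2\le\frac{2J(0)}\gamma\le\frac25m^2<\frac49m^2 .
\]
This contradicts $\re Q(z)\le m/3$. Hence $R_+$ is stable for $\gamma\ge\gamma_0$.

Since $h_+>(\alpha-1)/\alpha$, (\ref{heq}) gives $k_{pf}/k_*\le(1+\gamma)/\alpha$. So $k_{pf}\ge(\alpha+1)k_*$ implies $\gamma\ge\alpha^2+\alpha-1\ge\gamma_0$, and $R_+$ is then stable.

\paragraph{Step 3: Sufficient condition.}
Let $\Delta\ge0$, so that $\int(\nu t-1)J\le m$ by (\ref{mom}). If $\alpha\le3$, condition (a) of Lemma \ref{l6} holds by (\ref{mom}). If $\alpha>3$ and $\int J\le m$, condition (b) holds by Lemma \ref{l4}. If $\int J>m$, condition (c) holds by Lemma \ref{l5}.

A root $z=i\omega$ of (\ref{char}) with $\omega>0$ would satisfy
\[
m+\int_0^\infty J\cos\omega t\,dt=\frac\nu\gamma,\qquad\int_0^\infty J\sin\omega t\,dt=\frac\omega\gamma .
\]
Eliminating $\gamma$ contradicts Lemma \ref{l6}. So for $\gamma>\alpha-1$ there is no root on the imaginary axis. By (\ref{disc}) and the argument principle, the number of roots in $\re z>0$ is constant for $\gamma\in(\alpha-1,\infty)$. By Step 2 it is zero. This proves item 2.

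\paragraph{Step 4: Necessary condition.}
Let $\Delta<0$. By (\ref{QF}), $F$ is positive on $[0,\nu)$ and tends to infinity at $\nu$. By (\ref{F0}), there is $s\in(0,\nu)$ with $F(s)<F(0)=1/(\alpha-1)$. For $\alpha-1<\gamma<\gamma_1:=1/F(s)$, the equation $\gamma F=1$ has a root in $(0,s)$ and another in $(s,\nu)$.

Let $\gamma_2\in[\gamma_1,\gamma_0]$ be the supremum of those $\gamma$ for which (\ref{char}) has a root with $\re z\ge0$. By (\ref{disc}) and compactness, there is such a root for $\gamma=\gamma_2$. It cannot have positive real part, since by Rouch\'e's theorem it would then persist for slightly larger $\gamma$. It is nonzero because $\gamma_2>\alpha-1$. So this root and its conjugate form an imaginary pair. The values $k_1$ and $k_2$ corresponding to $\gamma_1$ and $\gamma_2$ have the properties in item 3, and $k_2<(\alpha+1)k_*$ by Step 2. \qed

\subsection{Proof of Proposition 1}

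By the proof of Lemma \ref{l1}, $\lambda w(\mu x)$ is a steady state exactly when $h=\lambda M/(\mu R_{tot})<1$ and the rates are given by (\ref{conv}). The rates are determined because $w$ and $w^\alpha$ are linearly independent. By Corollary \ref{cor}, the state is stable exactly when $h>(\alpha-1)/\alpha$. This gives (\ref{constr}). In the smooth coordinates $(\mu,h)$, the map (\ref{conv}) is given by $k_{nf}=D\mu^2$ and (\ref{heq}). On $\big(\frac{\alpha-1}\alpha,1\big)$, the left side of (\ref{heq}) has negative derivative and decreases from its maximum to $0$. Hence the map is a diffeomorphism onto $k_{pf}>k_*$. \qed

\end{document}
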